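# The Query Complexity of Multiplicative Noise: Sharp Worst-Case Rates for Simulating the SDE of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Hu, Xiong, Huan and Zhu showed that gradient descent with Gaussian multiplicative noise follows the stochastic differential equation (SDE) of SGD with strong error $O(\eta)$, using one back-propagation of a weighted loss per step. We determine how accurately any algorithm can simulate this SDE with $K$ such back-propagations. Error is measured at time one, in the worst case over the $N$ losses and the number of parameters, and all other computation is free. Let $\varepsilon=\eta/b\le1$ be the ratio of learning rate to batch size. We show that 1) for bounded Lipschitz gradients and $N\ge10$, the optimal error has order $K^{-3/2}+\varepsilon K^{-1/2}$, so with $O(1/\eta)$ back-propagations the strong order can be raised to $3/2$ and no further; 2) for fixed $\varepsilon$ and $m$, large $N$, $K\le N^m$, and losses with $2m+1$ bounded derivatives, the optimal squared error has order
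$$\prod_{j\ge0}\min\{1,N^j/K\}.$$
In the second setting the Euler scheme is optimal until $K$ reaches $N$, and each further half order of convergence begins at the next power of $N$. The upper bounds are pathwise. The lower bounds hold for all adaptive randomized algorithms, even those that only approximate the law of the solution in Wasserstein distance.

## 1 Introduction

Stochastic Gradient Descent (SGD) is often studied through an SDE with the same drift and noise covariance [14]. Wu et al. [19] observed that this noise can be generated without forming a covariance matrix: one gives the training losses Gaussian weights and back-propagates their weighted sum. Their Theorem 3 shows that the resulting algorithm, M-SGD-Gaussian, approximates the SDE with strong order one. It assumes only bounded Lipschitz gradients, and its constant depends on neither the number of examples nor the number of parameters. Fontaine et al. [9] also obtain order one for Gaussian noise. We ask how much accuracy a better use of the same back-propagations could give.

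The classical obstruction to high strong order does not answer this question. The lower bounds of Clark and Cameron [5] and Dickinson [7] restrict what is known about the Brownian path. If its iterated integrals are available and the coefficients are smooth, Itô–Taylor schemes attain any order [11], and Rößler's schemes attain order one with $O(N)$ vector field evaluations per step [15]. Under nondegeneracy assumptions, changing the coupling also circumvents the obstruction in fixed dimension [1, 6].

The closest lower bounds count evaluations of the drift. The optimal randomized rate is $K^{-3/2}$ for Lipschitz ordinary differential equations [10]. Cao, Lu and Wang [3] proved the same rate for the strong approximation of underdamped Langevin dynamics, where the noise is additive and known. In the SDE of SGD, the noise coefficient is itself an unknown matrix, and a back-propagation reveals only one combination of its columns. We know of no earlier sharp bounds for this model.

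Our contributions are the following. All concern worst-case error at time one, with the number of parameters unrestricted.

**Result I** - For bounded Lipschitz gradients and $N\ge10$, the optimal error has order $K^{-3/2}+\varepsilon K^{-1/2}$. At the cost of M-SGD-Gaussian, up to a constant factor, the best strong order is exactly $3/2$.

**Result II** - No fixed number of bounded derivatives removes the term $\varepsilon K^{-1/2}$ while $K\le cN$. More generally, for large $N$ we prove a lower bound in each range $N^{m-1}\le K\le c_mN^m$. It comes from the approximate rank of a Brownian tensor of order $m+1$.

**Result III** - For fixed $\varepsilon$ and sufficiently smooth losses, these bounds are attained by refreshing higher Taylor coefficients less often. In the $m$-th range, error $\delta$ costs $\Theta(N^{(m-1)/2}\delta^{-2/m})$ back-propagations. The usual Taylor scheme of order $m/2$ costs $O(N^{m-1}\delta^{-2/m})$.

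## 2 Weighted Back-Propagation: The Query Model

Let $\ell_1,\dots,\ell_N:\mathbb R^D\to\mathbb R$ be the losses and $L$ their average. Write $\mathcal L=(\ell_1,\dots,\ell_N)$ for the loss vector and $\nabla\mathcal L\in\mathbb R^{D\times N}$ for the gradient matrix. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor.

**The SDE** Put
$$f=-\nabla L,\qquad \mathcal C=-\tfrac1{\sqrt N}\nabla\mathcal L\,\big(I-\tfrac1N\mathbb 1\mathbb 1^T\big).$$
Then $\mathcal C\mathcal C^T$ is the gradient covariance. For $\varepsilon\in(0,1]$ and a standard Brownian motion $W$ in $\mathbb R^N$, consider
$$d\Theta_t=f(\Theta_t)\,dt+\sqrt\varepsilon\,\mathcal C(\Theta_t)\,dW_t,\qquad\Theta_0=0,\quad 0\le t\le1.\tag{1}$$
When $\varepsilon=\eta/b$, the Euler scheme for (1) with step $\eta$ is M-SGD-Gaussian [19, Algorithm 1].

**Algorithms** A *query* $(\theta,w)\in\mathbb R^D\times\mathbb R^N$ returns $\mathcal L(\theta)$ and $\nabla\mathcal L(\theta)w$. These are the results of one forward pass and one weighted backward pass. An algorithm knows $N,D,\varepsilon$, the entire path $W$, and an independent random seed. It makes at most $K$ adaptive queries and outputs $\hat\theta\in\mathbb R^D$. Its queries and output are arbitrary measurable functions of what it has seen.

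**Losses** Let $\mathcal F_2$ contain all families of $N$ losses, in all dimensions $D$, whose gradients are bounded by $1$ and $1$-Lipschitz. These are the normalized assumptions of [19, Theorem 3]. For $r\ge3$, let $\mathcal F_r$ contain the $C^r$ families whose derivatives of orders $1,\dots,r$ have operator norm at most $1$.

**Errors** With $\mathsf W_2$ the quadratic Wasserstein distance, define
$$e_r^{\rm path}=\inf_{\rm alg}\sup_{\mathcal F_r}\big(\mathbb E|\hat\theta-\Theta_1|^2\big)^{1/2},\qquad e_r^{\rm law}=\inf_{\rm alg}\sup_{\mathcal F_r}\mathsf W_2(\operatorname{law}\hat\theta,\operatorname{law}\Theta_1).$$
Both depend on $(K,N,\varepsilon)$ and are nonincreasing in $K$, and $e_r^{\rm law}\le e_r^{\rm path}$. We bound the smaller from below and the larger from above.

## 3 The Optimal Order for Lipschitz Gradients

We begin with Result I.

**Theorem 1. (Optimal error for Lipschitz gradients)** There are absolute constants $c,C>0$ such that, for all $N\ge10$, $K\ge1$ and $\varepsilon\in(0,1]$,
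$$c\big(K^{-3/2}+\varepsilon K^{-1/2}\big)\le e_2^{\rm law}\le e_2^{\rm path}\le C\big(K^{-3/2}+\varepsilon K^{-1/2}\big).$$

The proof is in Sections A.1 and A.2.

For $\varepsilon=\eta/b$ and $K\asymp1/\eta$, the optimal error is therefore $\Theta(\eta^{3/2})$. Algorithm 1 attains it with three queries per step. Its randomized drift is taken from Kruse and Wu [12] and Shen and Lee [16].

**Algorithm 1** Randomized M-SGD-Gaussian

1. **Input:** the number of steps $M$. Set $h=1/M$, $t_k=kh$ and $\theta_0=0$.
2. For $k=0,\dots,M-1$, draw $s_k$ independently and uniformly from $[t_k,t_{k+1}]$, and set
$$\theta_k'=\theta_k+(s_k-t_k)f(\theta_k)+\sqrt\varepsilon\,\mathcal C(\theta_k)(W_{s_k}-W_{t_k}),$$
$$\theta_{k+1}=\theta_k+hf(\theta_k')+\sqrt\varepsilon\,\mathcal C(\theta_k)(W_{t_{k+1}}-W_{t_k}).$$
3. **Output:** $\theta_M$.

## 4 Multiplicative Noise Imposes a Rank Barrier

We turn to Result II. The examples behind Theorem 1 have rapidly oscillating Hessians. Smooth losses present a different obstruction.

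**Theorem 2. (Lower bound for smooth losses)** Fix $m\ge1$ and $r\ge2$. There are $c,N_0>0$, depending only on $m$ and $r$, such that for $N\ge N_0$, $\varepsilon\in(0,1]$ and $N^{m-1}\le K\le cN^m$,
$$(e_r^{\rm law})^2\ge c\,\varepsilon^{m+1}\,\frac{N^{m(m-1)/2}}{K^m}.$$

Take $m=1$, $K\asymp1/\eta$, and $N$ at least a large multiple of $1/\eta$. The error is then at least $c\eta^{3/2}/b$. For a fixed batch size, no dimension-free bound can have order above $3/2$, whatever the value of $r$.

To describe the obstruction, call a Brownian motion in $\mathbb R^n$ *normalized* if its covariance at time $t$ is $tI/n$. For independent normalized Brownian motions $X^1,\dots,X^m,B$, put
$$A_t=\int_0^tX^1_s\otimes\cdots\otimes X^m_s\otimes dB_s.\tag{2}$$
Let $\mathcal R_K\subset(\mathbb R^n)^{\otimes(m+1)}$ be the set of sums of at most $K$ rank-one tensors.

**Proposition 1. (Approximate rank of the Brownian tensor)** For each $m\ge1$ there are $c,n_0>0$ such that, if $n\ge n_0$ and $n^{m-1}\le K\le cn^m$, then with probability at least $0.98$,
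$$\operatorname{dist}(A_1,\mathcal R_K)^2\ge c\,n^{m(m-1)/2}K^{-m}.$$

The proofs of Proposition 1 and Theorem 2 are in Sections A.3 and A.4.

We construct losses for which $\Theta_1$ contains a perturbed copy of $A_1$ in a hidden subspace. Each query uncovers the image of one rank-one tensor. The perturbation arises because Hessians are symmetric, so the coordinates that record $A_t$ act back on those that record $X_t$. We remove this feedback by extrapolating across finitely many instances.

## 5 Lazy M-SGD Attains the Rank Barrier

This section gives Result III.

### 5.1 Refreshing Taylor coefficients on nested grids

Write (1) as $d\Theta=\sum_{i=0}^Nf_i(\Theta)\,dZ^i$, where $f_0=f$, $Z^0_t=t$, and
$$f_i=\nabla L-\nabla\ell_i,\qquad Z^i=\sqrt{\varepsilon/N}\,W^i\qquad(1\le i\le N).$$
Define the operators
$$\mathcal D_iF=DF[f_i]\quad(i\ge1),\qquad\mathcal D_0F=DF[f_0]+\frac{\varepsilon}{2N}\sum_{i=1}^ND^2F[f_i,f_i].$$
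Let $F^p$ be the array of vectors $F_\alpha=\mathcal D_{i_1}\cdots\mathcal D_{i_{p-1}}f_{i_p}$, indexed by the words $\alpha=i_1\cdots i_p$ over $\{0,\dots,N\}$. For an array $a$, write $(a\cdot dZ)_\alpha=\sum_ia_{i\alpha}\,dZ^i$. Itô's formula reads
$$d\Theta=F^1(\Theta)\cdot dZ,\qquad dF^p(\Theta)=F^{p+1}(\Theta)\cdot dZ.\tag{3}$$

By finite differences, the whole array $F^p(\theta)$ costs $O(N^p)$ queries, while one linear combination of its entries costs $O(N^{p-1})$. We therefore store the array once every $N^p$ steps and correct for its staleness once every $N^{p-1}$ steps. Reusing expensive derivatives in this way is inspired by lazy Hessian methods in optimization [8].

**Algorithm 2** Lazy M-SGD of depth $m$

1. **Input:** a multiple $M$ of $N^{m-1}$. Set $\theta_0=0$. For $0\le j<m$, let $h_j=N^j/M$, let $\lfloor t\rfloor_j$ be the largest multiple of $h_j$ not exceeding $t$, and put $(\mathcal I_ja)_t=\int_{\lfloor t\rfloor_j}^ta\cdot dZ$.
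2. Maintain the stored arrays $U^m=0$ and
$$U^p_t=F^p(\theta_{\lfloor t\rfloor_p})+(\mathcal I_pU^{p+1})_t\qquad(1\le p<m).$$
3. For $1\le p\le m$, define the defects and corrections
$$d^p_t=F^p(\theta_{\lfloor t\rfloor_{p-1}})-U^p_{\lfloor t\rfloor_{p-1}},\qquad g^p=\mathcal I_0\mathcal I_1\cdots\mathcal I_{p-2}\,d^p,$$
with $g^1=d^1$. These arrays are not formed explicitly.
4. For $t=h_0,2h_0,\dots,1$, compute
$$\theta_t=\int_0^tU^1\cdot dZ+\sum_{p=1}^m\int_0^{\lfloor t\rfloor_{p-1}}g^p\cdot dZ.$$
5. **Output:** $\theta_1$.

The recursion is explicit and adapted, since $\theta_t$ uses only earlier iterates and the path up to time $t$. At depth one it is the Euler scheme.

### 5.2 The optimal error for smooth losses

**Theorem 3. (Optimal error for smooth losses)** Fix $m\ge1$, $r\ge2m+1$ and $\varepsilon\in(0,1]$. For $N\ge N_0(m,r)$ and $1\le K\le N^m$,
$$c\prod_{j\ge0}\min\Big\{1,\frac{N^j}K\Big\}\le(e_r^{\rm law})^2\le(e_r^{\rm path})^2\le C\prod_{j\ge0}\min\Big\{1,\frac{N^j}K\Big\},$$
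where $c=c(m,r,\varepsilon)>0$ and $C=C(m)$.

The proof is in Section A.5. The first three ranges are as follows.

| Number of queries | Optimal error |
|---|---|
| $1\le K\le N$ | $K^{-1/2}$ |
| $N\le K\le N^2$ | $N^{1/2}K^{-1}$ |
| $N^2\le K\le N^3$ | $N^{3/2}K^{-3/2}$ |

**Remark:** 1) An order-one scheme with $N$ queries per step has error bound $O(N/K)$, which improves on Euler's only when $K\gg N^2$. Algorithm 2 improves on it as soon as $K\gg N$. 2) The examples proving Theorem 2 have $L\equiv0$. That theorem therefore also holds when the centering is dropped from $\mathcal C$, as in M-SGD-Fisher [19].

## 6 Discussions and Conclusions

Under the assumptions of [19], three back-propagations per step give strong order $3/2$, and no constant number gives more. For smooth losses and a fixed noise level, the attainable rate is determined by how many powers of the sample size the budget contains. In both settings, sampling the endpoint in $\mathsf W_2$ is as hard in the worst case as following a prescribed Brownian path.

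These conclusions concern the query model. Algorithm 2 uses exact iterated integrals and finite differences in exact arithmetic, and we make no claim about its running time. The hard instances may depend on $K,N,\varepsilon$ and on the algorithm, and they use many parameters. The optimal rates for fixed $D$, and the sharp dependence on $\varepsilon$ in Theorem 3, remain open.

## References

[1] A. Alfonsi, B. Jourdain, and A. Kohatsu-Higa. Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme. *Electronic Journal of Probability*, 20, 2015.

[2] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. In *STOC*, 2014.

[3] Y. Cao, J. Lu, and L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. *Communications in Mathematical Sciences*, 19, 2021.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

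[5] J. M. C. Clark and R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*. Springer, 1980.

[6] A. M. Davie. KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications*. Springer, 2014.

[7] A. S. Dickinson. Optimal approximation of the second iterated integral of Brownian motion. *Stochastic Analysis and Applications*, 25, 2007.

[8] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *ICML*, 2023.

[9] X. Fontaine, V. De Bortoli, and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. In *COLT*, 2021.

[10] S. Heinrich and B. Milla. The randomized complexity of initial value problems. *Journal of Complexity*, 24, 2008.

[11] P. E. Kloeden and E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.

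[12] R. Kruse and Y. Wu. A randomized Milstein method for stochastic differential equations with non-differentiable drift coefficients. *Discrete and Continuous Dynamical Systems B*, 24, 2019.

[13] H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

[14] Q. Li, C. Tai, and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. In *ICML*, 2017.

[15] A. Rößler. Runge–Kutta methods for the strong approximation of solutions of stochastic differential equations. *SIAM Journal on Numerical Analysis*, 48, 2010.

[16] R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. In *NeurIPS*, 2019.

[17] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

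[19] J. Wu, W. Hu, H. Xiong, J. Huan, and Z. Zhu. The multiplicative noise in stochastic gradient descent: Data-dependent regularization, continuous and discrete approximation. arXiv:1906.07405v1, 2019.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1: upper bound

Both $f$ and $\mathcal C$ are bounded by $1$ and $1$-Lipschitz. If $K<3$, output $0$. Otherwise run Algorithm 1 with $M=\lfloor K/3\rfloor$.

Put $v=h(h+\varepsilon)$ and $E_k=\|\theta_k-\Theta_{t_k}\|_{L^2}$. For $|t-s|\le h$ we have $\mathbb E|\Theta_t-\Theta_s|^2\le2v$. Itô's isometry then gives
$$\|\theta_k'-\Theta_{s_k}\|_{L^2}\le E_k+(h+\sqrt{\varepsilon h})(E_k+\sqrt{2v})\le3E_k+2v.$$
Let $Q_j=\int_{t_j}^{t_{j+1}}f(\Theta_t)\,dt-hf(\Theta_{s_j})$. Given $W$, these variables are independent and centered, and $\mathbb E|Q_j|^2\le2h^2v$. We have
$$\Theta_{t_k}-\theta_k=\sum_{j<k}\Big(Q_j+h\big[f(\Theta_{s_j})-f(\theta'_j)\big]+\sqrt\varepsilon\int_{t_j}^{t_{j+1}}\big[\mathcal C(\Theta_t)-\mathcal C(\theta_j)\big]dW_t\Big).$$
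Apply orthogonality, Cauchy–Schwarz and Itô's isometry to the three sums, respectively. This yields
$$E_k^2\le C(hv+v^2+\varepsilon v)+Ch\sum_{j<k}E_j^2.$$
By Gronwall's inequality, $\max_kE_k^2\le Ch(h+\varepsilon)^2$. ∎

### A.2 Proof of Theorem 1: lower bound

We hide coordinates by a random rotation, as is usual in oracle lower bounds [4]. Let $T(z)$ be the distance from $z$ to the vectors with at most $16K$ nonzero entries.

**Lemma 1.** Consider a family in $\mathcal F_2$ with variables $(x,y)$, where $y\in\mathbb R^d$. Suppose that every $x$ has a neighborhood on which the losses depend on at most $16$ coordinates of $y$. If $\gamma$ is the $y$-part of $\Theta_1$, then $(e_2^{\rm law})^2\ge\mathbb E\,T(\gamma)^2$.

*Proof.* Take an algorithm with worst-case Wasserstein error $e<\infty$. Let $O\in\mathbb R^{D'\times d}$ have uniformly random orthonormal columns, and use the losses $\ell_i(x,O^Ty)$. They belong to $\mathcal F_2$, and the $y$-part of their solution is $O\gamma$.

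Each query can be answered by revealing at most $16$ columns of $O$. Given everything revealed, each remaining column is uniform on the unit sphere orthogonal to the revealed ones. The $y$-part $\hat y$ of the output therefore satisfies
$$\mathbb E\,T(O^T\hat y)^2\le\frac{d}{D'-d}\,\mathbb E|\hat y|^2\le\frac d{D'-d}\big(e+\|\gamma\|_{L^2}\big)^2.$$
Given $\nu>0$, we can thus choose $D'$ and a fixed $O$ with $\|T(O^T\hat y)\|_{L^2}\le\nu$. The map $y\mapsto T(O^Ty)$ is $1$-Lipschitz, so $\|T(\gamma)\|_{L^2}\le e+\nu$. ∎

It suffices to prove the two terms of the lower bound separately. In both examples, $c_0\le1$ is an absolute constant small enough that the losses belong to $\mathcal F_2$ and the stated derivative bounds hold.

**The term $K^{-3/2}$.** Let $d=32K$ and $h=1/(4d)$. Choose a nonzero smooth $\omega:\mathbb R\to[0,1]$ with compact support in $(0,1)$. Let every loss equal
$$-\frac x2-c_0h^2\sum_{j=1}^d\omega(x/h-j+1)\sin(y_j/h).$$
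Then $\mathcal C=0$, $\dot x\in[1/4,1]$, and $\dot y_j=c_0h\,\omega(x/h-j+1)\cos(y_j/h)$. Since $|y_j|\le c_0h$, the cosine is at least $1/2$. By time one, $x$ has crossed all $d$ bumps, so $\gamma_j\ge\frac12c_0h^2\int\omega$ for every $j$. Hence $T(\gamma)^2\ge cK^{-3}$, and Lemma 1 applies.

**The term $\varepsilon K^{-1/2}$.** Now let $x\in\mathbb R^4$ and $\rho\in(0,1]$. Choose a smooth $\omega:\mathbb R^4\to[0,1]$ with compact support in $(-1,1)^4$ and equal to $1$ on $[-\frac12,\frac12]^4$. Put $\omega_j(x)=\omega(x/\rho-j)$. The index $j$ ranges over a finite subset of $\mathbb Z^4$, chosen so that $\sum_j\omega_j^2\ge1$ for $|x|\le2$. At most $16$ supports contain any point. Define
$$u_a=x_a\quad(1\le a\le4),\qquad u_5=c_0\rho^2\sum_j\omega_j(x)\sin(y_j/\rho).$$
Use each of the ten losses $\pm u_a$ exactly $\lfloor N/10\rfloor$ times, and set the remaining losses to zero. Then $L=0$. With $\sigma^2=2\varepsilon\lfloor N/10\rfloor/N\in[\varepsilon/10,\varepsilon/5]$, equation (1) becomes
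$$dx=\sigma\,d\beta+\sigma v\,d\beta',\qquad dy_j=c_0\sigma\rho\,\omega_j(x)\cos(y_j/\rho)\,d\beta'.$$
Here $(\beta,\beta')$ is a standard Brownian motion in $\mathbb R^4\times\mathbb R$, and $v=\nabla_xu_5$ satisfies $|v|\le1/2$.

Let $\tau_j=\int_0^1\omega_j(x_t)^2dt$. Since $\mathbb E|x_t|^2\le5\sigma^2\le1$, we have $3/4\le\sum_j\mathbb E\tau_j\le16$. The function $g(x)=(\rho^2+|x-\rho j|^2)^{-1/2}$ satisfies
$$\operatorname{tr}\big((I+vv^T)\nabla^2g\big)\le(-1+2|v|^2)g^3\le-g^3/2.$$
Also $g\le1/\rho$ everywhere, and $g\ge1/(\sqrt5\rho)$ on the support of $\omega_j$. By Itô's formula, the conditional expectation of $\int_t^1\omega_j(x_s)^2ds$ given the path up to $t$ is at most $C\rho^2/\sigma^2$. Hence $\mathbb E\tau_j^2\le C\rho^2\sigma^{-2}\mathbb E\tau_j$. Together with the Burkholder–Davis–Gundy (BDG) inequality, this gives
$$\sum_j\mathbb E\tau_j^2\le\frac{C\rho^2}{\sigma^2},\qquad\sum_j\mathbb E\sup_ty_j(t)^4\le C\sigma^2\rho^6.$$
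Itô's isometry, the inequality $\cos^2z\ge1-z^2$, and Cauchy–Schwarz now give
$$\mathbb E|\gamma|^2\ge c_0^2\sigma^2\rho^2\sum_j\mathbb E\Big[\tau_j-\rho^{-2}\tau_j\sup_ty_j(t)^2\Big]\ge c_0^2\sigma^2\rho^2\big(\tfrac34-C\rho^2\big).$$
The $16K$ largest squares $\gamma_j^2$ sum to at most $(16K\sum_j\gamma_j^4)^{1/2}$. Therefore
$$\mathbb E\,T(\gamma)^2\ge c_0^2\sigma^2\rho^2\big(\tfrac34-C\rho^2\big)-C\sqrt K\sigma\rho^3.$$
Take $\rho=c_1\sigma/\sqrt K$ with $c_1$ a small absolute constant. The right side is at least $c\varepsilon^2/K$, and Lemma 1 finishes the proof. ∎

### A.3 Proof of Proposition 1

We first show that the curve $\varphi_m(t)=X^1_t\otimes\cdots\otimes X^m_t$ is poorly approximated by every subspace of small dimension. We use leave-one-out distances, as in the smoothed analysis of tensors [2]. The dependence between different times is handled by an induction over time scales.

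A Gaussian vector $\xi$ with arbitrary mean and covariance trace $v>0$ satisfies
$$\mathbb P(|\xi|^2<av)\le2\sqrt a\qquad(a>0).\tag{4}$$
Indeed, diagonalizing the covariance gives $\mathbb Ee^{-s|\xi|^2}\le(1+2sv)^{-1/2}$. Apply Markov's inequality with $s=1/(2av)$.

**Lemma 2.** Suppose each vector in a finite family has distance at least $\rho>0$ from the span of the others. Then, for any subspace $U$, at most $2\dim U$ of the vectors are within distance $\rho/2$ of $U$.

*Proof.* Let $z_1,\dots,z_s$ be those vectors and $V$ their span. Their dual basis in $V$ satisfies $|z_i^*|\le1/\rho$ and $\sum_iz_i(z_i^*)^T=P_V$, the orthogonal projection onto $V$. Thus
$$s-\dim U\le\operatorname{tr}(P_{U^\perp}P_V)=\sum_i\langle z_i^*,P_{U^\perp}z_i\rangle\le s/2.\qquad∎$$

**Lemma 3.** Let $m\ge0$ and $q\ge1$ be integers, and let $a,h>0$ with $hq^{m-1}\le1/2$. Take $k\le q^m$ times $t_1<\dots<t_k$ in $[1/2,1]$ with gaps at least $h$. Call $i$ *bad* if the squared distance from $\varphi_m(t_i)$ to the span of the other $\varphi_m(t_l)$ is less than
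$$\rho_m(h)^2:=(ah/16)^m\,q^{m(m-1)/2}.$$
Then the expected number of bad indices is at most $m(2\sqrt a+4q/n)k$.

*Proof.* For $m=0$ there is at most one vector, $\varphi_0=1$, and it is not bad.

Let $m\ge1$. Put $Y_i=\varphi_{m-1}(t_i)$, $z_i=Y_i\otimes X^m_{t_i}$ and $\rho=\rho_{m-1}(qh)$, so that $\rho_m(h)^2=ah\rho^2/16$. Split the indices into residue classes modulo $q$. Each class has at most $q^{m-1}$ times, with gaps at least $qh$. The induction hypothesis therefore applies to the $Y_i$ within each class.

Let $P$ project onto the span of all the $z_i$. Define a symmetric matrix $Q$ by
$$y^TQy=\frac1n\sum_{l=1}^n|P(y\otimes e_l)|^2.$$
Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le k/n$. The eigenvectors with eigenvalue above $1/2$ span a space $U$ of dimension at most $2k/n$.

Let $P_i$ project onto the span of the $z_l$ with $l\ne i$. Since $P_i\preceq P$,
$$v_i:=\frac1n\sum_{l=1}^n|(I-P_i)(Y_i\otimes e_l)|^2\ge Y_i^T(I-Q)Y_i\ge\tfrac12\operatorname{dist}(Y_i,U)^2.$$
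Apply Lemma 2 within each class to the $Y_i$ that are not bad there. It follows that $v_i\ge\rho^2/8$, except at the indices bad within their class and at no more than $4qk/n$ others.

Now condition on $X^1,\dots,X^{m-1}$ and on $X^m_{t_l}$ for $l\ne i$. This determines $Y_i$, $P_i$ and $v_i$. The vector $X^m_{t_i}$ is conditionally Gaussian with covariance $sI/n$, where $s\ge h/2$, because $t_i$ is at least $h$ away from $0$ and from the other times. Thus $(I-P_i)z_i$ is Gaussian with covariance trace $sv_i$. When $v_i\ge\rho^2/8$, inequality (4) shows that $i$ is bad with conditional probability at most $2\sqrt a$. Adding the three contributions completes the induction. ∎

*Proof of Proposition 1.* Constants depend only on $m$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma=\int_0^1\varphi_m(t)\varphi_m(t)^Tdt$, padded with zeros. Put $R=C_1K$, where the integer $C_1$ is chosen in Step 2.

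**Step 1: the tail of the spectrum.** Set
$$k=16R,\qquad h=\frac1{2k},\qquad a=(1600m)^{-2},\qquad q=\Big\lfloor\frac n{3200m}\Big\rfloor.$$
For suitable $c$ and $n_0$, the hypotheses give $q^{m-1}\le k\le q^m$. For $u\in[0,h)$, let $\beta(u)$ count the bad indices for the times $\frac12+u+(i-1)h$, $1\le i\le k$. Lemma 3 gives $\mathbb E\beta(u)\le k/400$. Hence $\int_0^h\beta\le kh/4$ with probability at least $0.99$.

On this event, Lemma 2 shows that every subspace $U$ of dimension at most $2R$ satisfies
$$\int_0^1\operatorname{dist}(\varphi_m(t),U)^2dt\ge\frac{\rho_m(h)^2}4\int_0^h(k-4R-\beta(u))\,du\ge\frac{\rho_m(h)^2}{16}.$$
Taking the leading eigenspace of $\Gamma$ for $U$ gives
$$\sum_{j>2R}\lambda_j\ge c\,n^{m(m-1)/2}K^{-m}.\tag{5}$$

**Step 2: counting signs.** Condition on $X^1,\dots,X^m$. Then $A_1$ is centered Gaussian with covariance $\Gamma\otimes I/n$. In an eigenbasis its coordinates are $\sqrt{\lambda_j/n}\,\xi_{jl}$, with independent standard Gaussians $\xi_{jl}$.

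We use Warren's theorem [18]: $M\ge p$ real polynomials of degree at most $d$ in $p$ variables realize at most $(4edM/p)^p$ sign vectors in $\{-1,1\}^M$.

For $R'\in\{R,2R,4R,\dots\}$ with $\lambda_{2R'}>0$, consider the block of $M=nR'$ coordinates with $R'<j\le2R'$. On $\mathcal R_K$ these coordinates are nonzero polynomials of degree $m+1$ in $p=(m+1)nK$ parameters. The parameters at which none vanishes are dense. For $C_1$ large enough, Warren's theorem therefore places the projection of $\mathcal R_K$ on this block inside at most $e^{M/20}$ closed orthants.

For a standard Gaussian $\zeta$,
$$\mathbb Ee^{-\min(\zeta,0)^2}=\tfrac12(1+3^{-1/2})<e^{-1/5}.$$
So the block of $\xi$ has squared distance at most $M/10$ from a fixed orthant with probability at most $e^{-M/10}$. Take a union bound over the orthants. Except with probability $e^{-M/20}$, this block contributes at least $\lambda_{2R'}R'/10$ to $|A_1-A'|^2$, simultaneously for all $A'\in\mathcal R_K$.

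The blocks are disjoint, and their failure probabilities sum to less than $0.01$ for large $n$. Outside these failures,
$$\operatorname{dist}(A_1,\mathcal R_K)^2\ge\frac1{10}\sum_{R'}R'\lambda_{2R'}\ge\frac1{20}\sum_{j>2R}\lambda_j.$$
Combining this with (5) proves the proposition. ∎

### A.4 Proof of Theorem 2

Constants depend only on $m$ and $r$. Fix an algorithm with worst-case Wasserstein error $e<\infty$ on $\mathcal F_r$. Put
$$n=\Big\lfloor\frac N{2m+2}\Big\rfloor,\qquad d=n^{m+1},\qquad\sigma^2=\frac{2\varepsilon n}N\asymp\varepsilon,\qquad J=m^2+1.$$

**Step 1: the losses.** Write $X=(X^1,\dots,X^m)$. By Doob's inequality, there is a constant $R$ such that $\sup_t|(X_t,A_t)|<R/2$ with probability at least $0.99$. Let $\chi(z)=\chi_0(|z|^2/R^2)$, where $\chi_0$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

The variables are $\theta=(x,y)$, with $x=(x^1,\dots,x^m)\in(\mathbb R^n)^m$ and $y\in\mathbb R^{D'}$. Put $\phi(x)=x^1\otimes\cdots\otimes x^m$. For $G\in\mathbb R^{D'\times d}$ and $\delta>0$, take the losses
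$$\pm x^i_l\quad(i\le m,\ l\le n),\qquad\pm\delta\,\chi(\theta)\,\langle y,G(\phi(x)\otimes e_l)\rangle\quad(l\le n),\tag{6}$$
and set the remaining losses to zero. Then $L=0$.

If $\|G\|_{\rm op}\le2$, the last expression is a cutoff of a multilinear form of norm at most $2\delta$. Its derivatives up to order $r$ are bounded by $C\delta$, in every dimension. Choose a constant $\delta_1$ so small that all the values $\delta_j=\sqrt j\,\delta_1$, $1\le j\le J$, are at most $1/2$ and give families in $\mathcal F_r$.

**Step 2: outputs are close to low rank.** Fix $j$, and let $G$ have independent $\mathcal N(0,1/D')$ entries. A query at $((x,y),w)$ can be answered from
$$G^Ty\qquad\text{and}\qquad Gu,\quad u=\phi(x)\otimes\tilde w.$$
Here $\tilde w_l$ is the difference of the weights on the $l$-th pair in the last group of (6). Reveal these two vectors, one after the other. At the end, also reveal $G^T\hat y$, where $\hat y$ is the $y$-part of the output.

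Let $U$ and $Y$ be the spans of the vectors $u$ and $y$ submitted so far. Given everything revealed, $P_{Y^\perp}GP_{U^\perp}$ has the law of the same compression of a fresh Gaussian matrix. This standard fact (compare [17]) follows by induction: each revelation exposes at most one row or column of the remaining block, in a basis determined by the past.

Whenever $Y$ gains a new orthonormal basis vector $y'$, we therefore have $\mathbb E|P_{U^\perp}G^Ty'|^2\le d/D'$. Later growth of $U$ only decreases this norm. At the end $\hat y\in Y$, $\dim Y\le K+1$ and $U\subset\mathcal R_K$. By Cauchy–Schwarz, with the convention $0/0=0$,
$$\mathbb E\,\frac{\operatorname{dist}(G^T\hat y,\mathcal R_K)^2}{|\hat y|^2}\le\frac{(K+1)d}{D'}.$$

Also $S:=G^TG\to I$ in probability as $D'\to\infty$. Given $\nu\in(0,\frac1{100J})$, we can thus fix $D'$ and a deterministic $G$ with two properties. First, $\|S-I\|_{\rm op}\le\nu$. Second, on each of the $J$ instances, $\operatorname{dist}(G^T\hat y,\mathcal R_K)\le\nu|\hat y|$ with probability at least $1-\nu$.

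Let $y^{(j)}$ be the $y$-part of $\Theta_1$ for instance $j$. In an optimal coupling, $|\hat y-y^{(j)}|\le10\sqrt J\,e$ except with probability $1/(100J)$. Hence, with probability at least $1-1/(50J)$,
$$\operatorname{dist}(G^Ty^{(j)},\mathcal R_K)\le30\sqrt J\,e+\nu|y^{(j)}|.\tag{7}$$
This statement depends only on the law of $y^{(j)}$. We may therefore drive all $J$ instances by the same Brownian motion, and (7) holds for all of them with probability at least $0.98$.

**Step 3: removing the feedback.** Combine the two Brownian coordinates of each pair in (6). This gives independent normalized Brownian motions $X^1,\dots,X^m,B$. Substitute $x=\sigma\xi$ and $y=\delta_j\sigma^{m+1}G\alpha$. While $z=(\xi,\alpha)$ satisfies $|z|<R$, we also have $|\theta|<R$, and (1) is solved by
$$d\xi=dX+\kappa\,\chi(z)\sum_{l=1}^nD\phi(\xi)^T[S\alpha]_l\,\sqrt n\,dB_l,\qquad d\alpha=\chi(z)\,\phi(\xi)\otimes dB.\tag{8}$$
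Here $[\cdot]_l$ is the $l$-th slice in the last tensor index, and $\kappa=j\kappa_1$ with $\kappa_1=\delta_1^2\sigma^{2m}/\sqrt n$.

Let $z^\kappa=(\xi^\kappa,\alpha^\kappa)$ solve (8) on all of $[0,1]$ from $0$, for $\kappa\in[0,1]$. The processes $\sqrt nB_l$ are standard Brownian motions, and
$$\sum_l|D\phi(\xi)^T[S\alpha]_l|^2\le\|D\phi(\xi)\|_{\rm op}^2\,|S\alpha|^2.$$
The same estimate applies after differentiation. Consequently the diffusion matrix of (8), with the Frobenius norm, has bounded derivatives of every order in $(z,\kappa)$. The bounds do not depend on $n$ or $D'$.

Solutions of such equations are smooth in the parameter [13]. The derivative $\partial_\kappa^kz^\kappa$ solves a linear equation with bounded coefficients, whose forcing is bounded by a polynomial in the norms of the lower derivatives. The BDG inequality has dimension-free constants. Combined with Gronwall's inequality and induction on $k$, it gives
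$$\sup_{\kappa\in[0,1]}\mathbb E\sup_{t\le1}|\partial_\kappa^kz^\kappa_t|^p\le C_{k,p}\qquad(k\ge1,\ p\ge2).\tag{9}$$

Write $\alpha_j=\alpha_1^{j\kappa_1}$ for the terminal values, $0\le j\le J$. Apply (9) with $k=1$ and with $k=J$, expressing a $J$-th finite difference as an integral of the $J$-th derivative. For large $n$, with probability at least $0.99$,
$$\max_{j\le J}\sup_t|z^{j\kappa_1}_t-z^0_t|<\frac R2,\qquad\Big|\sum_{j=0}^J(-1)^j\binom Jj\alpha_j\Big|\le Cn^{-J/2}.\tag{10}$$
On the event in Step 1, $z^0=(X,A)$, so $\alpha_0=A_1$. If (10) also holds, all the solutions remain in the ball of radius $R$. Pathwise uniqueness then gives $y^{(j)}=\delta_j\sigma^{m+1}G\alpha_j$.

**Step 4: conclusion.** For $c$ small enough, $n^{m-1}\le JK\le n^m$ and Proposition 1 applies with $JK$ in place of $K$. With probability at least $0.94$, its conclusion holds together with (7), (10) and the event in Step 1. Fix such an outcome.

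The set $\mathcal R_K$ is closed under scalar multiplication, and $|S\alpha_j-\alpha_j|\le\nu R$. Thus (7) gives
$$\operatorname{dist}(\alpha_j,\mathcal R_K)\le Ce\,\sigma^{-(m+1)}+C\nu\qquad(1\le j\le J).$$
A linear combination of $J$ elements of $\mathcal R_K$ lies in $\mathcal R_{JK}$. By (10),
$$c\,n^{m(m-1)/4}K^{-m/2}\le\operatorname{dist}(A_1,\mathcal R_{JK})\le Ce\,\sigma^{-(m+1)}+C\nu+Cn^{-J/2}.$$
The two outer expressions are deterministic, so we may let $\nu\to0$. The left side is at least $cn^{-m(m+1)/4}$, and $J>m(m+1)/2$. The last term can therefore be absorbed for large $n$. Since $n\asymp N$ and $\sigma^2\asymp\varepsilon$, the theorem follows. ∎

### A.5 Proof of Theorem 3

**The error of Algorithm 2.** Constants in the upper bound depend only on $m$. Give the letter $0$ weight $1$, every other letter weight $1/N$, and a word the product $\mu_\alpha$ of its letters' weights. Put $\|a\|^2=\sum_\alpha\mu_\alpha|a_\alpha|^2$. For adapted arrays and $0\le s\le t\le1$, Cauchy–Schwarz and Itô's isometry give
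$$\mathbb E\Big\|\int_s^ta\cdot dZ\Big\|^2\le2\int_s^t\mathbb E\|a_u\|^2du.\tag{11}$$

The words of length $p$ have total weight $2^p$. The entries of $F^p$ involve at most $2p-1$ derivatives of the losses, and the sum in $\mathcal D_0$ is an average. Hence $F^1,\dots,F^{m+1}$ are bounded and $F^1,\dots,F^m$ are Lipschitz, with constants independent of $N$ and $D$.

Introduce the comparison arrays $V^{m+1}=0$ and
$$V^p_t=F^p(\theta_{\lfloor t\rfloor_{p-1}})+(\mathcal I_{p-1}V^{p+1})_t\qquad(1\le p\le m).$$
Set $U^{m+1}=0$. Because the grids are nested, $U^p_t=U^p_{\lfloor t\rfloor_{p-1}}+(\mathcal I_{p-1}U^{p+1})_t$. Thus
$$V^p-U^p=d^p+\mathcal I_{p-1}(V^{p+1}-U^{p+1}),$$
and iterating gives $V^1=U^1+\sum_pg^p$. At grid times, therefore,
$$\theta_t-\Theta_t=\int_0^t\big(V^1-F^1(\Theta)\big)\cdot dZ-\sum_{p=1}^m\int_{\lfloor t\rfloor_{p-1}}^tg^p\cdot dZ.\tag{12}$$

Let $E(t)$ be the maximum of $\mathbb E|\theta_s-\Theta_s|^2$ over grid times $s\le t$. Downward induction on $p$, using (3) and (11), gives
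$$\mathbb E\|V^p_t-F^p(\Theta_t)\|^2\le C\Big(E(t)+\prod_{j=p-1}^{m-1}h_j\Big),\qquad\mathbb E\|U^p_t-F^p(\Theta_t)\|^2\le C\Big(E(t)+\prod_{j=p}^{m-1}h_j\Big).$$
Empty products equal one. Since $F^p$ is Lipschitz, the second bound also holds for $\mathbb E\|d^p_t\|^2$. Applying (11) another $p-1$ times yields
$$\mathbb E\|g^p_t\|^2\le C\Big(E(t)+\prod_{0\le j<m,\ j\ne p-1}h_j\Big).$$
The integral of $g^p$ in (12) runs over an interval of length at most $h_{p-1}$, which supplies the missing factor. Hence $E(t)\le C\prod_{j<m}h_j+C\int_0^tE(u)\,du$. Gronwall's inequality gives
$$\mathbb E|\theta_1-\Theta_1|^2\le C\prod_{j=0}^{m-1}\frac{N^j}M.\tag{13}$$

**The number of queries.** Any combination $\sum_{i=0}^Nc_if_i(\theta)$ is one query. Call the $2N+1$ operators $F\mapsto DF[f_i]$, $i\ge0$, and $F\mapsto D^2F[f_i,f_i]$, $i\ge1$, *elementary*.

One elementary operator can be approximated by a finite difference, using one evaluation of $f_i$ and at most three of $F$. Suppose $F$ has three bounded derivatives and is evaluated to accuracy $\nu$. A difference step $s\le1$ then gives error $O(s+\nu/s^2)$. By induction, a composition of at most $m-1$ elementary operators, applied to $\sum_ic_if_i$, can be evaluated to any prescribed accuracy with $O(1)$ queries, uniformly over $\mathcal F_{2m+1}$.

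In a combination $\sum_\alpha c_\alpha F_\alpha(\theta)$ over words of length $p\le m$, sum over the last letter first and expand each $\mathcal D_0$. This leaves $(2N+1)^{p-1}$ compositions of the preceding kind. One combination therefore costs $O(N^{p-1})$ queries, and the whole array $F^p(\theta)$ costs $O(N^p)$.

For $p<m$, the array $F^p$ is stored $M/N^p$ times. The arrays $U^p$ and their integrals are linear combinations of stored vectors, with coefficients determined by $W$. They need no further queries.

On each of the $M/N^{p-1}$ grid intervals of length $h_{p-1}$, the defect $d^p$ is constant. The operators defining $g^p$ do not look outside that interval. So the integral of $g^p$ over it is a single linear combination of the entries of $d^p$, again with coefficients determined by $W$. The total cost is at most $C_0M$ queries, with $C_0=C_0(m)\ge1$.

For a fixed path $W$, the algorithm is a finite recursion of maps that are Lipschitz uniformly over the class. The accuracies of the finite differences can thus be chosen, depending on $W$, to change the output by less than any prescribed amount. This preserves (13) and does not change the number of queries.

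**The upper bound.** Take $C_0$ large enough for all depths up to $m$. If $K<C_0$, output $0$. Otherwise let $p\le m$ be the largest depth with $C_0N^{p-1}\le K$. Run Algorithm 2 at that depth, with $M$ the largest multiple of $N^{p-1}$ not exceeding $K/C_0$. Then $M\ge K/(2C_0)$. The factors $\min\{1,N^j/K\}$ with $p\le j<m$ are at least $1/C_0$, and those with $j\ge m$ equal one. So (13) gives the claimed bound.

**The lower bound.** Choose $1\le p\le m$ with $N^{p-1}\le K\le N^p$. The product in the theorem equals $N^{p(p-1)/2}K^{-p}$. Let $c_p$ be the constant of Theorem 2 at order $p$. If $K\le c_pN^p$, that theorem gives the claim.

Otherwise, increase the budget to $N^p$ and apply Theorem 2 at order $p+1$. For large $N$ it bounds the squared error below by $c\,\varepsilon^{p+2}N^{-p(p+1)/2}$. Since $K>c_pN^p$ and $\varepsilon$ is fixed, this is at least a constant multiple of $N^{p(p-1)/2}K^{-p}$. ∎
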